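\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tod}{\overset{d}{\longrightarrow}}

\begin{document}

\title[Increments of overlapping $k$-spacings]{Limit laws for the oscillation modulus of the empirical process of overlapping $k$-spacings with unbounded step}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Stute's law for the oscillation modulus of the uniform empirical process is known to carry over, in probability, to non-overlapping uniform $k$-spacings whose step $k$ is fixed or grows slowly. We ask how large the step may be, and what replaces the law when the step is too large. Let $N$ be the number of $k$-spacings, and let the bandwidth $a\to0$ satisfy $Na/\log(1/a)\to\infty$. For non-overlapping spacings the law holds in probability whatever the step. For overlapping spacings with $k=o(N)$ it holds in probability if and only if $k=o(\log^2(1/a))$, and we find the limit distribution of the modulus in each of the remaining regimes. The new limits are produced by the two ends of the process. They are functionals of Brownian motion or of Feller's branching diffusion, and for the largest steps the limit distribution function is $(z/(1+z))^2$, $z\ge1$.
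\end{abstract}

\maketitle

\section{Introduction and statement of the results}

Let $U_{1,n}\le\dots\le U_{n,n}$ be the order statistics of $n$ independent uniform variables on $(0,1)$, and put $U_{0,n}=0$, $U_{n+1,n}=1$. The \emph{overlapping $k$-spacings} are
\[
D^k_{i,n}=U_{i+k,n}-U_{i,n},\qquad 0\le i<N,\quad N=n+2-k .
\]
We take $N$ as the index and let the step $k=k(N)\ge1$ depend on it. Write $H_k$ and $h_k$ for the distribution function and the density of the gamma law with shape $k$ and rate $1$. If $F_N$ is the empirical distribution function of the $N$ variables $(n+1)D^k_{i,n}$, the reduced empirical process and its oscillation modulus are
\[
\alpha_N(s)=N^{1/2}\{F_N(H_k^{-1}(s))-s\},\qquad
\Lambda_N(a)=\sup_{|t-s|\le a}|\alpha_N(t)-\alpha_N(s)|,
\]
where $s,t\in[0,1]$. We write $\Lambda_N^{\circ}(a)$ for the modulus built in the same way from the $N$ \emph{non-overlapping} spacings $D^k_{ik,n}$, $0\le i<N$, of a sample of size $n=Nk-1$.

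Let $a_N\in(0,1)$ and $L_N=\log(1/a_N)$. Our conditions, as $N\to\infty$, are
\begin{gather}
a_N\to0,\tag{S1}\\
L_N/(Na_N)\to0,\tag{S2}\\
k/N\to0.\tag{K}
\end{gather}

For independent uniform observations, Stute \cite{St} showed that the modulus is equivalent to $(2a_NL_N)^{1/2}$. This holds in probability under (S1) and (S2), and almost surely under further conditions. Other bandwidths were treated by Mason, Shorack and Wellner \cite{MSW}. Lo \cite{Lo1} extended these results to a version of the non-overlapping spacings process, and so obtained Stute's law in probability for $\Lambda^\circ_N$; see also \cite{Lo2}. The step may be unbounded there, provided that $a_N\le k^{k(p-2)}\exp(-k^p/2)$ for some $p>2$. This forces $k=o(L_N^{1/2})$.

For a fixed step, Gaussian approximations of spacings processes are given in \cite{ABH,BN}, and functional laws for the increments of the quantile process in \cite{BN}. For overlapping spacings with a growing step, a Glivenko--Cantelli theorem is given in \cite{BZ}. Wu \cite{Wu} bounds the order of the modulus for a fixed stationary sequence. We know of no limit theorem for $\Lambda_N(a_N)$ when $k\to\infty$.

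We determine here the steps for which Stute's law holds in probability, and the laws which replace it. For $0<\lambda<\infty$, let $Z_\lambda$ be Feller's branching diffusion,
\[
dZ_\lambda=(2Z_\lambda)^{1/2}\,dW,\qquad Z_\lambda(0)=\lambda,
\]
where $W$ is a standard Brownian motion. Put $W_\lambda=(Z_\lambda-\lambda)/(2\lambda)^{1/2}$ and $W_\infty=W$. For $0<\lambda\le\infty$, let $G_\lambda^-$ and $G^+_\lambda$ be independent copies of
\[
G_\lambda(u)=\int_0^uW_\lambda(1/t)\,dt,\qquad u\ge0,
\]
and define
\[
\Xi_\lambda=\max_{\pm}\ \sup_{0\le u\le u'\le u+1}|G^\pm_\lambda(u')-G^\pm_\lambda(u)| .
\]
Since $\EE W_\lambda(t)^2=t$ and $W_\lambda(t)\to0$ as $t\to0$, the integral converges and $0<\Xi_\lambda<\infty$ almost surely.

\begin{theorem}\label{t1}
Assume (S1), (S2) and (K), and put $\lambda_N=2Na_NL_N/k$.

\smallskip\noindent
(I) If $k/L_N^2\to\kappa\in[0,\infty)$, then
\[
\frac{\Lambda_N(a_N)}{(2a_NL_N)^{1/2}}\tod\max\{1,(\kappa/2)^{1/2}\,\Xi_\infty\}.
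\]
(II) If $k/L_N^2\to\infty$ and $\lambda_N\to\lambda\in(0,\infty]$, then
\[
\Big(\frac{L_N}{ka_N}\Big)^{1/2}\Lambda_N(a_N)\tod\Xi_\lambda .
\]
(III) If $\lambda_N\to0$, then
\[
\frac{\Lambda_N(a_N)}{N^{1/2}a_N}\tod\Theta,\qquad
\PP(\Theta\le z)=\begin{cases}0,&z<1,\\ z^2/(1+z)^2,&z\ge1.\end{cases}
\]
\end{theorem}

Every sequence satisfying (S1), (S2) and (K) has a subsequence to which one of the three parts applies. The random limits come from the ends of $\alpha_N$, which are described by the next result.

\begin{theorem}\label{t2}
Assume (K). Let $\sigma=\sigma_N\to0$ and $\ell=\log(1/\sigma)$. If $k/\ell\to\infty$ and $2N\sigma\ell/k\to\lambda\in(0,\infty]$, then
\[
\Big(\frac{\ell}{k\sigma}\Big)^{1/2}\big(\alpha_N(\sigma u),\,-\alpha_N(1-\sigma u)\big)\tod\big(G^-_\lambda(u),G^+_\lambda(u)\big)
\]
as processes in $u\ge0$, for uniform convergence on bounded intervals.
\end{theorem}

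\begin{corollary}\label{c1}
Assume (S1) and (S2).

\smallskip\noindent
(I) Under (K), $\Lambda_N(a_N)/(2a_NL_N)^{1/2}\to1$ in probability if and only if $k/L_N^2\to0$.

\smallskip\noindent
(II) For every sequence of steps, $\Lambda^\circ_N(a_N)/(2a_NL_N)^{1/2}\to1$ in probability.
\end{corollary}

\begin{remark}
The square in the threshold can be understood as follows. When $k/L_N$ is large, the overlapping spacings enter a tail of probability $a_N$ in clusters whose size is of order $k/L_N$. The number of spacings in that tail then fluctuates by $(Na_Nk/L_N)^{1/2}$. Only boundedly many intervals of length $a_N$ behave in this way, so they gain no logarithmic factor. The central intervals together give $(2Na_NL_N)^{1/2}$. The two terms balance when $k$ is of order $L_N^2$. For $a_N=N^{-\beta}$, $0<\beta<1$, the transitions in Theorem \ref{t1} occur at steps of order $\log^2N$ and $N^{1-\beta}\log N$.
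\end{remark}

\begin{remark}
Several ideas in the proofs are borrowed. The description of high excursions by a Brownian motion with drift goes back to Pickands and Berman; see \cite{Be}. The link between the values of a Laplace random walk and squared Bessel processes is developed by Pitman and Tang \cite{PT}. Our cumulant computation is of the type of Kac's moment formula \cite{FP}. The reduction to the map $\psi$ below is the one used in \cite{Lo1}, and comparing counts with their compensators is the method of \cite{Wu}.
\end{remark}

\begin{remark}
All our statements are in distribution or in probability. We do not treat almost sure behaviour, the Erd\H{o}s--R\'enyi range $Na_N=O(L_N)$, or overlapping spacings with $k$ of order $N$.
\end{remark}

\section{Technical lemmas}

We write $a$, $L$ for $a_N$, $L_N$. The letters $c,C$ denote positive constants which may change from line to line, and $\asymp$ means that a ratio lies between two such constants.

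Let $E_1,E_2,\dots$ be independent standard exponential variables, and put
\[
Y_i=E_{i+1}+\dots+E_{i+k},\qquad V_i=H_k(Y_i),\qquad \delta=\frac{E_1+\dots+E_{n+1}}{n+1}.
\]
Each $V_i$ is uniform. Families of $V_i$ whose index sets are at mutual distance at least $k$ are independent. For an interval $I\subset[0,1]$ of length $|I|$, let $\tilde I=H_k^{-1}(I)$ and
\[
T(I)=\#\{0\le i<N:V_i\in I\},\quad \Delta(I)=T(I)-N|I|,\quad \|\Delta\|_I=\sup_{I'\subset I}|\Delta(I')| .
\]
Such suprema run over intervals of the form $(t,t']$. The vectors $((n+1)D^k_{i,n})_{i<N}$ and $(Y_i/\delta)_{i<N}$ have the same law \cite{Py}. Hence, with $\psi(t)=H_k(\delta H_k^{-1}(t))$, we may assume that for $I=(t,t']$
\begin{equation}\label{rep}
N^{1/2}\{\alpha_N(t')-\alpha_N(t)\}=T(\psi(I))-N|I|=\Delta(\psi(I))+N(|\psi(I)|-|I|).
\end{equation}

Put $t^*=\min(t,1-t)$ and
\[
\ell(s)=\log(1/s),\qquad m(s)=\frac{k}{2\ell(s)},\qquad \lambda(s)=\frac{Ns}{m(s)},
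\]
so that $\lambda_N=\lambda(a)$. For $0<s\le1/8$, the two \emph{zones of level $s$} are $[s,7s]$ and $[1-7s,1-s]$. To them we attach $x=H_k^{-1}(s)$ and $x=H_k^{-1}(1-s)$ respectively, and $\theta=1-k/x$. A zone is \emph{dyadic} if $s$ is a power of $1/2$. An interval at distance $t>0$ from $\{0,1\}$ and of length at most $3t/4$ lies in a dyadic zone with $2s<t\le4s$.

\begin{lemma}\label{l1}
(i) For all $k\ge1$ and $0<t<1$,
\begin{equation}\label{g0}
h_k(H_k^{-1}(t))\ge c\,t^*k^{-1/2},\qquad |H_k^{-1}(t)-k|\le(2k\ell(t^*))^{1/2}+\ell(t^*).
\end{equation}
(ii) For all $k\geq1$ and every zone $J$ of level $s$,
\[
|x-k|\,h_k(x)\ge s\ell(s)/2,\qquad h_k(x)\ge|\theta|s,\qquad 1/7\le h_k/h_k(x)\le7\ \text{ on }\tilde J .
\]
In particular $|\tilde I|\le7|I|/h_k(x)$ for $I\subset J$, and $|\theta||\tilde J|\le42$.

\noindent
(iii) If $s\to0$ and $m(s)\to\infty$, then $\theta^2m(s)\to1$ and $h_k(x)\sim|\theta|s$. Moreover, the gamma tail beyond $x+z/\theta$, on the side of the zone, has probability $se^{-z}(1+o(1))$, locally uniformly in $z\in\mathbb R$.

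\noindent
(iv) There is $m_0$ such that, uniformly over the zones with $m=m(s)\ge m_0$,
\[
|\theta|\asymp m^{-1/2},\qquad|\tilde J|\asymp m^{1/2},
\]
and, on $\tilde J$, $h_k\asymp sm^{-1/2}$ and $|(\log h_k)'|\le Cm^{-1/2}$.
\end{lemma}

\begin{proof}
The function $q=h_k\circ H_k^{-1}$ is nonnegative, and it is concave since $q'=(k-1)/H_k^{-1}-1$. So $q(t)/t$ is non-increasing and $q(t)/(1-t)$ is non-decreasing. This gives the third assertion of (ii) and, since $h_k(k)\ge ck^{-1/2}$, the first of (i). The second assertion of (i) is the usual Chernoff bound for the gamma law.

Consider a lower zone. Since $\log H_k$ is concave,
\[
\log H_k(Y_0)\le\log s+(Y_0-x)h_k(x)/s .
\]
Taking expectations gives $(k-x)h_k(x)\ge s(\ell(s)-1)\ge s\ell(s)/2$. Thus $x<k$, and $xh_k(x)=\int_0^x(k-y)h_k(y)\,dy\ge(k-x)s$. For an upper zone, use $1-H_k$ and $xh_k(x)=\int_x^\infty(y-k)h_k(y)\,dy$. This proves (ii).

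In (iii), $\theta\to0$ by (\ref{g0}), and $k\theta^2\to\infty$ by the central limit theorem. Hence $(\log h_k)'(y)=(k-1)/y-1=-\theta(1+o(1))$ for $y=x+O(1/|\theta|)$. It follows that $h_k(x+z/\theta)/h_k(x)\to e^{-z}$ locally uniformly. By log-concavity this limit may be integrated up to $z=+\infty$. This gives $s\sim h_k(x)/|\theta|$ and the assertion on the tail. By Stirling's formula,
\[
s\asymp(k\theta^2)^{-1/2}\exp\{-k\theta^2(1+o(1))/2\},
\]
whence $k\theta^2\sim2\ell(s)$.

It suffices to check the estimates of $\theta$ and $h_k(x)$ in (iv) along sequences with $m(s)\to\infty$ and $s\to s_0\in[0,1/8]$. They follow from (iii) if $s_0=0$, and from the local central limit theorem otherwise. The other estimates follow from these, (ii) and (\ref{g0}).
\end{proof}

The next identity is our main tool. It compares a stretch of the moving sums with a geometrically killed Laplace random walk.

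\begin{lemma}\label{l2}
Let $x>0$, $x\ne k$, and put
\[
\theta=1-k/x,\quad\mu=1-\theta,\quad\nu=1-\theta/2,\quad\rho=\mu/\nu^2=1-\theta^2/(4\nu^2).
\]
Under a probability $Q$, let $\xi_i,\xi_i'$, $i\geq1$, be independent exponential variables of rate $\nu$. Put $S_d=\sum_{i\le d}(\xi_i'-\xi_i)$ and $A_d=\sum_{i\le d}\xi_i$. For $0\le d\le k/2$ and measurable $\Phi\ge0$,
\begin{equation}\label{tilt}
\EE\Phi(Y_0,\dots,Y_d)=h_k(x)\rho^d\int\EE_Q\big[\Phi(y+S)\,e^{-\theta(y+S_d/2-x)}R_d(y)\big]\,dy,
\end{equation}
where $y+S=(y+S_0,\dots,y+S_d)$ and
\[
0\le R_d(y)=h_{k-d}(\mu(y-A_d))/h_k(k)\le C .
\]
Moreover, the densities $p_d$ of $S_d$ satisfy
\begin{equation}\label{green}
\sum_{d\ge1}\rho^dp_d(z)=\frac{\mu}{|\theta|}e^{-|\theta z|/2}\le\frac{k}{|x-k|}.
\end{equation}
\end{lemma}

\begin{proof}
We have $Y_j-Y_0=\sum_{i\le j}(E_{k+i}-E_i)$. Let $Q$ give the rate $\nu$ to $\xi_i=E_i$ and $\xi'_i=E_{k+i}$, $i\le d$, and the rate $\mu$ to $E_{d+1},\dots,E_k$. On these variables,
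\[
d\PP/dQ=\mu^{-k}\rho^d\exp\{-\theta(Y_0+Y_d)/2\}.
\]
Given the $\xi_i,\xi'_i$, the $Q$-density of $Y_0$ is $\mu h_{k-d}(\mu(y-A_d))$. Since $\mu^{1-k}e^{-\theta x}=h_k(x)/h_k(k)$, we obtain (\ref{tilt}). The bound on $R_d$ follows from $\sup h_j\le Cj^{-1/2}$. Finally, $p_1$ has Fourier transform $\nu^2/(\nu^2+t^2)$, so both sides of the equality in (\ref{green}) have transform $\mu/(t^2+\theta^2/4)$.
\end{proof}

\begin{lemma}\label{l3}
Let $I$ be an interval in a zone of level $s$, and let $v=1+k|I|/(s\ell(s))$.

\noindent
(i) If $X$ counts the visits of $(V_i)$ to $I$ among $b\le k/2+1$ consecutive indices, then
\[
\EE\binom Xr\le Cb|I|\Big(\frac{14k|I|}{s\ell(s)}\Big)^{r-1},\qquad r\ge1 .
\]
(ii) For $t\ge1$, $\ \PP\big(\|\Delta\|_I>C\{(N|I|vt)^{1/2}+vt\}\big)\le e^{-t}$.

\noindent
(iii) $\EE\|\Delta\|_I\le C(N|I|v)^{1/2}$, and
\[
\EE\|\Delta\|_{[0,s]}+\EE\|\Delta\|_{[1-s,1]}\le C\{Ns(1+m(s))\}^{1/2}.
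\]
\end{lemma}

\begin{proof}
(i) Take $r$ of the indices, with successive gaps $d_1,\dots,d_{r-1}\ge1$. When the first and the last values are in $\tilde I$, the exponential in (\ref{tilt}) is at most $e^{42}$. So the probability that all $r$ indices are visits is at most
\[
Ch_k(x)\int_{\tilde I^r}\prod_{j<r}\rho^{d_j}p_{d_j}(y_{j+1}-y_j)\,dy .
\]
By (\ref{green}), the sum over the gaps is at most $Ch_k(x)|\tilde I|(k|\tilde I|/|x-k|)^{r-1}$. Apply Lemma \ref{l1}(ii) and sum over the first index.

(ii) For a bounded variable $X$ with values in $\{0,1,\dots\}$, the binomial theorem and $\log y\le y-1$ give
\begin{equation}\label{mgf}
\log\EE e^{z(X-\EE X)}\le(e^z-1-z)\EE X+\sum_{r\ge2}|e^z-1|^r\,\EE\binom Xr .
\end{equation}
Cut the indices into blocks of length $\lfloor k/2\rfloor+1$, the last one possibly shorter. Blocks whose numbers are congruent modulo $3$ are independent. By (i), (\ref{mgf}) and H\"older's inequality, $\log\EE e^{z\Delta(I')}\le CN|I'|vz^2$ for $I'\subset I$ and $|z|\le c/v$. Therefore
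\[
\PP\big(|\Delta(I')|>C\{(N|I'|vt)^{1/2}+vt\}\big)\le2e^{-t}.
\]
Let $j_0\ge0$ be the least integer with $N|I|2^{-j_0}\le vt$. For $0\le j\le j_0$, apply this bound to the $2^j$ dyadic subintervals of $I$ of generation $j$, with $t+2j+2$ in place of $t$. The exceptional probabilities sum to less than $e^{-t}$.

Any subinterval of $I$ lies between two intervals with endpoints of generation $j_0$, whose lengths differ by at most $2vt/N$. Each of these is a disjoint union of at most two dyadic intervals per generation. So, off the exceptional event,
\[
\|\Delta\|_I\le C(N|I|vt)^{1/2}+Cvt(j_0+1)^2 .
\]
It remains to note that $(j_0+1)^2\le C+C(N|I|/(vt))^{1/2}$.

(iii) If $N|I|\ge v$, integrate (ii). Otherwise use $\EE\|\Delta\|_I\le2N|I|$. The last assertion follows by summing over the intervals $[2^{-j}s,2^{1-j}s]$, $j\ge1$, and their mirror images.
\end{proof}

We now treat the central part of the process, and then its ends.

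\begin{lemma}\label{l4}
Assume (S1), (S2) and $k=O(L^2)$. Put $\tau=aL^{10}$ and $B_1=(2NaL)^{1/2}$. Then, in probability,
\[
B_1^{-1}\sup\{|\Delta(I)|:I\subset[\tau,1-\tau],\ |I|\le a\}\to1 .
\]
\end{lemma}

\begin{proof}
Let $b=\lfloor L^3\rfloor$, so that $k=o(b)$ and $b=o(N)$. Cut the indices into $\lfloor N/(b+k)\rfloor$ blocks of length $b$, each followed by a gap of length $k$, and join the remaining indices to the last gap. The blocks are independent. So are the gaps, and their total length is $o(N)$.

Given $E_1,\dots,E_{i+k-1}$, the variable $Y_i$ has a density bounded by $1$. For $I$ as in the statement, (\ref{g0}) thus yields
\begin{equation}\label{cond}
\PP(V_i\in I\mid V_0,\dots,V_{i-1})\le|\tilde I|\le Ck^{1/2}a/\tau\le CL^{-9}.
\end{equation}
If $X$ counts the visits to $I$ among $b'\le2b$ consecutive indices, then $\EE\binom Xr\le b'a(CL^{-6})^{r-1}$. By (\ref{mgf}), every integer-valued $X'$ with $0\le X'\le X$ satisfies
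\begin{equation}\label{mgf2}
\log\EE e^{z(X'-\EE X')}\le(e^z-1-z)\EE X'+CL^{-6}b'az^2,\qquad|z|\le1 .
\end{equation}
Call centred variables $\Delta'(I)$ \emph{negligible} if $\log\EE e^{z\Delta'(I)}\le o(1)Naz^2$, uniformly in $I$ and $|z|\le1$. For fixed $\varepsilon>0$, the choice $z=\pm3L/(\varepsilon B_1)$ then gives $\PP(|\Delta'(I)|>\varepsilon B_1)\le a^2$ for large $N$. By (\ref{mgf2}), the contribution of the gaps to $\Delta(I)$ is negligible.

\emph{Upper bound.} Apply (\ref{mgf2}) to the blocks with $z=\pm(2L/(Na))^{1/2}$, which tends to $0$. For small $\varepsilon$ and large $N$ we get
\[
\PP(|\Delta(I)|>(1+2\varepsilon)B_1)\le a^{1+\varepsilon}.
\]
Cut $[\tau,1-\tau]$ into equal pieces of length asymptotic to $\eta a$, with $\eta>0$ fixed. The last bound controls simultaneously the $O(1/a)$ intervals of length at most $a$ which are unions of pieces. For a single piece we have $v\le2$ in Lemma \ref{l3}. Part (ii) of that lemma, with $t=2L$, shows that with probability tending to one $\|\Delta\|\le(C\eta^{1/2}+o(1))B_1$ on every piece. Let $\varepsilon,\eta\to0$.

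\emph{Lower bound.} Choose $\lfloor L^{-10}/a\rfloor$ disjoint intervals $I$ of length $a$ in $J_0=[1/2,1/2+L^{-10}]$. In a block, let $X'$ count the visits to $I$ which are not the first visit of that block to $J_0$. Here $|\tilde I|\le Ck^{1/2}a$, so the first inequality of (\ref{cond}) gives
\[
\EE X'\le Cb^2L^{-10}k^{1/2}a=o(ba).
\]
By (\ref{mgf2}), the centred sum of these counts is negligible. It is therefore enough to consider $T_0(I)-\EE T_0(I)$, where $T_0(I)$ is the number of blocks whose first visit to $J_0$ falls in $I$.

The $T_0(I)$ are coordinates of a multinomial vector, and their variances are asymptotic to $Na$. For a binomial variable, the probability of exceeding the mean by $z$ standard deviations is $\exp\{-z^2(1+o(1))/2\}$, provided that $z\to\infty$ and that $z^2$ is of smaller order than the variance (Kolmogorov's exponential bounds \cite{Loe}). By (S2),
\[
\PP\big(T_0(I)-\EE T_0(I)>(1-\varepsilon)B_1\big)=a^{(1-\varepsilon)^2+o(1)}
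\]
uniformly in $I$. The joint distribution function of a multinomial vector is at most the product of its marginals \cite{Ma}. So the probability that none of these events occurs is at most $\exp\{-a^{-1+(1-\varepsilon)^2+o(1)}\}$, which tends to $0$.
\end{proof}

\begin{proposition}\label{p1}
Assume (K). Let $\sigma\to0$, $m=m(\sigma)\to\infty$ and $\lambda(\sigma)\to\lambda\in(0,\infty]$. Then
\[
(2N\sigma m)^{-1/2}\big(\Delta([0,\sigma u]),\,\Delta([1-\sigma u,1])\big)\tod\big(G_\lambda^-(u),G_\lambda^+(u)\big),
\]
for uniform convergence on bounded intervals.
\end{proposition}

\begin{proof}
Fix step functions $f^-,f^+$ with compact supports in $(0,M)$. In Steps 1 to 3, constants may depend on these functions and on the order $r$ of the moment considered. Cut the indices into blocks of length $b=\lfloor k/2\rfloor$, the last one possibly shorter. To each block attach the two \emph{block variables}
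\[
m^{-1}\sum_i f^-(V_i/\sigma),\qquad m^{-1}\sum_i f^+((1-V_i)/\sigma),
\]
where $i$ runs over the block. Put $e_N=b\sigma/m\sim\sigma\ell(\sigma)\to0$ and
\[
c_r(f)=r!\int_{(0,\infty)^r}\prod_{j\le r}f(u_j)\prod_{j<r}\frac1{\max(u_j,u_{j+1})}\,du .
\]

\emph{Step 1: one block.} Let $X$ be a block variable, built from $f=f^\pm$. We claim that
\begin{equation}\label{mom}
\EE|X|^r=O(e_N)\quad\text{and, for a full block,}\quad\EE X^r=e_N(c_r(f)+o(1)).
\end{equation}
The values of $V_i$ which contribute to $X$ lie in boundedly many zones with levels of order $\sigma$. By Lemma \ref{l3}(i), the number of visits of the block to these zones has $r$th moment $O(b\sigma m^{r-1})$. This gives the first claim. It also shows that the terms with a repeated index contribute $O(e_N/m)$ to $\EE X^r$.

The second claim is clear for $r=1$, so let $r\ge2$. Let $x,\theta$ belong to the zone of level $\sigma$ on the side considered, and write $X=m^{-1}\sum_iF(Y_i)$. By Lemma \ref{l1}(iii), $F$ is supported within $Cm^{1/2}$ of $x$, $F(x+z/\theta)\to f(e^{-z})$ for almost all $z$, and $\rho\le e^{-c/m}$. The terms with distinct indices contribute
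\[
r!\,bm^{-r}\sum_{d_1,\dots,d_{r-1}\ge1}(1-d/b)^+\,\EE\big[F(Y_0)F(Y_{d_1})F(Y_{d_1+d_2})\cdots F(Y_d)\big],
\]
where $d=d_1+\dots+d_{r-1}$. Insert (\ref{tilt}), and replace the factor $(1-d/b)^+R_d(y)$, read as $0$ when $d\ge b$, by $1$. This changes each summand by at most
\begin{equation}\label{err}
C\sigma\rho^d\sup_{|y-x|\le Cm^{1/2}}\EE_Q|(1-d/b)^+R_d(y)-1| .
\end{equation}
The supremum is bounded. For $d\le Km$ with $K$ fixed, the variable
\[
\mu(y-A_d)-(k-d)=\mu(y-x)-\mu(A_d-d/\nu)+d\theta/(2\nu)
\]
has $L^2(Q)$ norm $O(m^{1/2})=o(k^{1/2})$. By the local central limit theorem, the supremum in (\ref{err}) tends to $0$ uniformly for these $d$. There are $O(m^{r-1})$ such summands. The sum of $\rho^d$ over the others is at most $Ce^{-cK/2}m^{r-1}$. Hence the replacement changes the contribution by $o(e_N)$.

After the replacement, (\ref{green}) evaluates the contribution as
\[
r!\,bm^{-r}h_k(x)\Big(\frac\mu{|\theta|}\Big)^{r-1}\int e^{-\theta(y_1+y_r-2x)/2}\prod_{j\le r}F(y_j)\prod_{j<r}e^{-|\theta||y_{j+1}-y_j|/2}\,dy .
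\]
Substitute $u_j=e^{-\theta(y_j-x)}$. The product of the exponentials becomes
\[
\prod_{j\le r}u_j\Big/\prod_{j<r}\max(u_j,u_{j+1}),
\]
and $dy_j=du_j/(|\theta|u_j)$. Since $h_k(x)/|\theta|\sim\sigma$ and $\mu/\theta^2\sim m$, bounded convergence gives (\ref{mom}).

\emph{Step 2: two block variables.} We claim that $\EE|XX'|=o(e_N)$, uniformly over distinct block variables $X,X'$.

Two moving sums are conditionally independent given the sum of their common terms. The conditional probability of a lower tail decreases with that sum, and that of an upper tail increases. Hence $\PP(V_i\le M\sigma,\,V_{i'}\ge1-M\sigma)\le M^2\sigma^2$. For variables on opposite sides this gives $\EE|XX'|=O(e_N^2)$.

Now take the same side, say the lower one, and let $\pi_d=\PP(V_0\le M\sigma,V_d\le M\sigma)$. On this event $\theta((Y_0+Y_d)/2-x)\ge-C$. Bounding $R_d$ in (\ref{tilt}) and integrating first in $y$, we get
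\[
\pi_d\le Ch_k(x)\rho^d/|\theta|\le C\sigma\rho^d,\qquad d\le b.
\]
Moreover $\pi_d=\EE[\PP(V_0\le M\sigma\mid E_{d+1},\dots,E_k)^2]$, with no conditioning if $d\geq k$. This is non-increasing in $d$ by Jensen's inequality. So $\pi_d\le C\sigma\rho^b\le C\sigma^{1+c}$ for $d\ge b$. Between two distinct blocks there are at most $d$ pairs of indices at distance $d$. Thus
\[
\EE|XX'|\le Cm^{-2}\sigma\Big(\sum_{d\ge1}d\rho^d+b^2\sigma^c\Big)=O(\sigma)=o(e_N).
\]

Let $X''$ be a product of a fixed number of block variables. By H\"older's inequality and (\ref{mom}), $\EE[|XX'|X''^2]=O(e_N)$. The Cauchy--Schwarz inequality then gives $\EE|XX'X''|=o(e_N)$.

\emph{Step 3: finite-dimensional distributions.} Let $\Sigma_N$ be the sum of all the block variables. Expand its $r$th cumulant into joint cumulants. Blocks whose numbers differ by at least $4$ depend on disjoint sets of $E_i$, so only $O(N/b)$ joint cumulants are nonzero. Each of them equals the corresponding joint moment up to $O(e_N^2)$. By Step 2, that moment is $o(e_N)$ unless the $r$ variables coincide. The incomplete block contributes $O(e_N)$, which is $o(Ne_N/b)$ by (K). As $Ne_N/b=\lambda(\sigma)$, the $r$th cumulant of $\Sigma_N$ is
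\begin{equation}\label{cum}
\lambda(\sigma)\{c_r(f^-)+c_r(f^+)+o(1)\}.
\end{equation}
The integrals of $f^-$ and $f^+$ against the two processes of the statement add up to $(\Sigma_N-\EE\Sigma_N)/(2\lambda(\sigma))^{1/2}$.

The process $W(1/u)$ has covariance $\Gamma(u,u')=1/\max(u,u')$, so $\int f(u)W(1/u)\,du$ has variance $c_2(f)/2$. If $\lambda=\infty$, the normalized cumulants of order $r\ge3$ tend to $0$, and (\ref{cum}) gives the required normal limit.

Let $\lambda<\infty$. The process $2Z_\lambda$ is a squared Bessel process of dimension $0$. By the additivity theorem of Shiga and Watanabe \cite{SW}, if $W'$ is an independent Brownian motion, then $2Z_\lambda+W'^2$ has the law of $(W'+(2\lambda)^{1/2})^2$. Completing the square in the Gaussian integral gives, for small $|z|$,
\[
\log\EE\exp\Big(z\int f(u)Z_\lambda(1/u)\,du\Big)
=\lambda z\langle f,(\mathrm{Id}-z\Gamma f)^{-1}1\rangle=\lambda\sum_{r\ge1}\frac{z^rc_r(f)}{r!}.
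\]
Here $\Gamma f$ is the operator with kernel $\Gamma(u,u')f(u')$ on $L^2$ of the support of $f$. By (\ref{cum}) and the method of moments,
\[
\Sigma_N\tod\sum_\pm\int f^\pm(u)Z^\pm_\lambda(1/u)\,du,
\]
with independent copies $Z^\pm_\lambda$. In both cases, by the Cram\'er--Wold device, the increments over intervals bounded away from $0$ converge jointly.

\emph{Step 4: tightness.} By Lemma \ref{l3}(iii), the suprema of the normalized processes over $[0,\varepsilon]$ have expectation at most $C\varepsilon^{1/2}$ for large $N$. Cover $[\varepsilon,M]$ by intervals of length $\eta\le\varepsilon/2$. For the corresponding intervals of length $\eta\sigma$ we have $v\le C\eta m/\varepsilon$ for large $N$. Also $m=O((N\sigma m)^{1/2})$, because $\lambda>0$. Apply Lemma \ref{l3}(ii) with $t=\eta^{-1/2}$. Outside an event of probability $2(M/\eta+1)e^{-t}$, the normalized processes oscillate by at most $C\eta^{1/2}/\varepsilon$ on each interval of the cover. Letting $\eta\to0$ and then $\varepsilon\to0$ completes the proof.
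\end{proof}

Part III of Theorem \ref{t1} concerns intervals much shorter than those seen by Proposition \ref{p1}. It requires the following regularity estimate. For $0<w\le1$, define the \emph{cells} $K_j=(jw,(j+1)w]$ and the counts $T_j=\#\{0\le i<N:Y_i\in K_j\}$.

\begin{lemma}\label{l5}
There is $m_1$ such that, if $k\le N$ and $J$ is a zone of level $s$ with $m=m(s)\ge m_1$, then:

\noindent
(i) $\PP(T(J)>0)\le C\lambda(s)$;

\noindent
(ii) for $0<\eta\le1$,
\[
\EE\max\{|T_j-T_{j'}|:K_j,K_{j'}\subset\tilde J,\ |j-j'|\le\eta m^{1/2}\}\le C_w\,\eta^{1/4}Nsm^{-1/2}.
\]
\end{lemma}

\begin{proof}
We use Lemma \ref{l1}(iv) throughout, and take $m_1$ so large that $1/2\le\nu\le2$. Cut the indices into at most $3N/m$ segments of at most $m$ indices each. Consider one segment, say $\{0,\dots,d\}$, and note that $d\le k/2$.

Let $\Phi\ge0$ vanish unless one of its arguments is in $\tilde J$, and put $S^*=\max_{i\le d}|S_i|$. If $\Phi(y+S)\ne0$, then $|y-x|\le Cm^{1/2}+S^*$. The exponential in (\ref{tilt}) is then at most
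\[
C\exp(CS^*m^{-1/2})\exp(-|y-x|m^{-1/2}).
\]
For $m_1$ large, the first exponential is bounded in $L^2(Q)$ by Doob's inequality. The Cauchy--Schwarz inequality and $h_k(x)m^{1/2}\le Cs$ now give
\begin{equation}\label{transfer}
\EE\Phi(Y_0,\dots,Y_d)\le Cs\,\sup_y\|\Phi(y+S)\|_{L^2(Q)} .
\end{equation}
Taking for $\Phi$ the indicator of a visit to $\tilde J$ proves (i).

For (ii), fix $y$ and let $\chi_j=\#\{0\le i\le d:y+S_i\in K_j\}$. We first show that, for distinct cells in $\tilde J$,
\begin{equation}\label{four}
\EE_Q(\chi_j-\chi_{j'})^4\le C|j-j'|^2m .
\end{equation}
Let $g=1_{K_j}-1_{K_{j'}}$, let $K$ be the smallest interval containing both cells, and put $D=1+|K|$. Then $D\le C\min(|j-j'|,m^{1/2})$. Let $\varphi$ vanish near $-\infty$ and satisfy $\varphi''=\nu^2g$. Then $|\varphi'|\le4$, and $\varphi'=0$ outside $K$. Since $p_1(z)=\frac\nu2e^{-\nu|z|}$, we have $p_1*(\varphi-\nu^{-2}\varphi'')=\varphi$. Thus $f=\varphi-g$ satisfies $p_1*f-f=g$ and $|f|\le CD$. It follows that
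\[
\chi_j-\chi_{j'}=f(y+S_{d+1})-f(y)-\sum_{i=0}^d\{f(y+S_{i+1})-p_1*f(y+S_i)\}.
\]
The last sum is a martingale. We have
\[
|f(z+\xi)-f(z)|\le C(1+|\xi|)\,1\{|\xi|\ge\operatorname{dist}(z,K)\}.
\]
So the conditional second and fourth moments of its increments are at most $C\omega(y+S_i)$, where $\omega(z)=\exp\{-\operatorname{dist}(z,K)/4\}$. As $\int\omega\le CD$ and $p_i\le Ci^{-1/2}$, the sum $\sum_{i\le d}\omega(y+S_i)$ has mean at most $CDm^{1/2}$ for every $y$. By the Markov property, its second moment is at most $CD^2m$.

Burkholder's inequality \cite{Bu} bounds the fourth moment of a martingale, up to a constant, by the second moment of its predictable quadratic variation plus the sum of the fourth moments of its increments. Here this gives $CD^2m$. Since also $D^4\le CD^2m$, (\ref{four}) follows.

Let $r=\lfloor\eta m^{1/2}\rfloor$. If $r=0$ there is nothing to prove. Otherwise, by (\ref{four}) and dyadic chaining, the oscillation of $\chi_j$ over at most $2r+1$ consecutive cells of $\tilde J$ has $L^4(Q)$ norm at most
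\[
C\sum_{1\le 2^i\le2r}(r2^{-i})^{1/4}\,2^{i/2}m^{1/4}\le Cr^{1/2}m^{1/4}.
\]
Every pair in (ii) lies in one of at most $C_wm^{1/2}/r$ such runs of cells. Hence the maximum of $|\chi_j-\chi_{j'}|$ over these pairs has fourth moment at most $C_wrm^{3/2}\le C_w\eta m^2$. Apply (\ref{transfer}) to this maximum and sum over the segments.
\end{proof}

The last lemma controls the increments of $\psi$ for every step.

\begin{lemma}\label{l6}
Let $0<s\le1/8$ and $\gamma=|\delta-1|\{(k\ell(s))^{1/2}+\ell(s)\}$. If $\gamma\le c$, then
\[
|\psi'(t)-1|\le C\gamma\max\{1,(s/t^*)^{1/2}\},\qquad0<t<1 .
\]
Consequently $\big||\psi(I)|-|I|\big|\le C\gamma(|I|+s)$ for every interval $I\subset[0,1]$.
\end{lemma}

\begin{proof}
We have
\[
\log\psi'(t)=-(\delta-1)(H_k^{-1}(t)-k)+k(\log\delta-\delta+1).
\]
Put $z=\max\{0,\log(s/t^*)\}$. Then $\ell(t^*)\le(1+z)\ell(s)$, and $k(\delta-1)^2\le\gamma^2$. So (\ref{g0}) gives $|\log\psi'(t)|\le C\gamma(1+z)$. If $C\gamma\le1/4$, this implies $|\psi'(t)-1|\le C'\gamma e^{z/2}$. The second assertion follows by integration.
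\end{proof}

\section{Proofs of the results}

\begin{proof}[Proof of Parts I and II of Theorem \ref{t1}]
Put
\[
B_1=(2NaL)^{1/2},\qquad B_2=(Nak/L)^{1/2},\qquad \Omega(a)=\sup_{|I|\le a}|\Delta(I)| .
\]
Then $B_2/B_1=(k/(2L^2))^{1/2}$. In Part I, (S2) gives $\lambda_N\to\infty$, and we set $\lambda=\infty$. In both parts $k/L=B_2(2/\lambda_N)^{1/2}=O(B_2)$. We first prove the assertions with $\Omega(a)$ in place of $N^{1/2}\Lambda_N(a)$. Fix $M\ge12$, and classify the intervals of length at most $a$ by their distance from $\{0,1\}$.

\emph{Distance at most $Ma$.} Let $\Omega_M$ be the supremum of $|\Delta(I)|$ over these intervals. If $k/L^2\to0$, Lemma \ref{l3}(iii) gives $\Omega_M=o_P(B_1)$. In the other cases Proposition \ref{p1} applies with $\sigma=a$, and its norming constant is $B_2$. Thus $\Omega_M/B_2$ converges in law to the variable defined like $\Xi_\lambda$ but with $u\le M$. This variable increases to $\Xi_\lambda$ as $M\to\infty$.

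\emph{Distance greater than $Ma$.} Such an interval lies in a dyadic zone of level $s=\zeta a$ with $\zeta\ge M/4\geq 3$. It is contained in one of at most $6\zeta$ fixed subintervals of that zone, each of length $2a$. Since $L/\ell(s)=1+(\log\zeta)/\ell(s)\le2\log\zeta$, these subintervals have
\[
v\le1+4(k/L)\zeta^{-1}\log\zeta .
\]
Apply Lemma \ref{l3}(ii) with $t=2\log\zeta$, and use $\log\zeta\le L=o(Na)$ and $k/L=O(B_2)$. Outside an event of probability $6/\zeta$, all intervals $I$ of length at most $a$ in the zone satisfy
\begin{equation}\label{mid}
|\Delta(I)|\le C(Na\log\zeta)^{1/2}+CM^{-1/4}B_2 .
\end{equation}
The exceptional probabilities sum, over the dyadic zones, to at most $C/M$.

In Part II, the first term of (\ref{mid}) is $O(B_1)=o(B_2)$. Letting $N\to\infty$ and then $M\to\infty$, we get $\Omega(a)/B_2\tod\Xi_\lambda$.

In Part I, we use (\ref{mid}) only for distances less than $\tau=aL^{10}$. Then $\zeta\le L^{10}$, and the first term is $o(B_1)$. The remaining intervals are those of Lemma \ref{l4}. Hence $\Omega(a)/B_1\tod\max\{1,(\kappa/2)^{1/2}\Xi_\infty\}$.

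\emph{Return to $\alpha_N$.} Apply Lemma \ref{l6} with $s=a$. Since $\delta-1=O_P(N^{-1/2})$,
\[
\gamma=O_P\big((kL/N)^{1/2}+LN^{-1/2}\big).
\]
Now $kL/N=2aL^2/\lambda_N\to0$ and $L^2/N\to0$, so $\gamma=o_P(1)$. Also
\[
Na\gamma=O_P\big(a^{1/2}LB_2+(aL)^{1/2}B_1\big)=o_P(B_1+B_2).
\]
There are thus constants $\varepsilon_N\to0$ such that, with probability tending to one, $\psi$ changes the length of every interval of length at most $a$ by less than $\varepsilon_Na$. On this event the images of these intervals include all intervals of length at most $(1-\varepsilon_N)a$, because $\psi$ is an increasing bijection of $[0,1]$. By (\ref{rep}),
\[
\Omega((1-\varepsilon_N)a)-o_P(B_1+B_2)\le N^{1/2}\Lambda_N(a)\le\Omega((1+\varepsilon_N)a)+o_P(B_1+B_2).
\]
The bandwidths $(1\pm\varepsilon_N)a$ satisfy the same hypotheses as $a$, with equivalent norming constants. So both bounds have the limit law found above.
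\end{proof}

\begin{proof}[Proof of Part III of Theorem \ref{t1}]
For large $N$, define $\sigma\in(0,1/e)$ by $\lambda(\sigma)=1$, that is, $2N\sigma\ell(\sigma)=k$. By (K), $\sigma\to0$. From $aL=\lambda_N\sigma\ell(\sigma)$ we get $a<\sigma$, and then $a/\sigma\le\lambda_N\to0$. Further, $k/L^2=2Na/(L\lambda_N)\to\infty$. Hence, for large $N$,
\[
m(\sigma)\ge k/(2L)\ge k^{1/2},\qquad\log N\le\log k+\ell(\sigma)=o(k).
\]
So Lemmas \ref{l1}(iv) and \ref{l5} apply to all zones of level $s\ge N^{-3}$. From $\lambda(s)=s\ell(s)/(\sigma\ell(\sigma))$ and $1+\frac12\log y\le y^{1/2}$ we obtain
\begin{equation}\label{lam}
\lambda(s)\le(s/\sigma)^{1/2}\ \ (s\le\sigma),\qquad\lambda(s)\ge(s/\sigma)^{1/2}\ \ (\sigma\le s\le1/8).
\end{equation}
Proposition \ref{p1}, with $\lambda=1$, reads
\begin{equation}\label{fel}
\frac{\big(T([0,\sigma u]),\,T([1-\sigma u,1])\big)}{N\sigma}\tod\Big(\int_0^uZ_1^-(1/t)\,dt,\int_0^uZ_1^+(1/t)\,dt\Big).
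\end{equation}
Let $\Pi=\max_\pm\sup_tZ_1^\pm(t)$. Each $Z_1^\pm$ is a continuous nonnegative martingale which starts at $1$ and is absorbed at $0$. By optional stopping it reaches $z\ge1$ with probability $1/z$. Hence $\PP(\Pi\le z)=(1-1/z)^2$, and $\max(1,\Pi-1)$ has the law of $\Theta$.

Fix $\varepsilon,w\in(0,1/2)$.

\emph{Step 1: the extreme tails are empty.} Let $\mathcal E$ be the event that all the $V_i$ lie in $[\varepsilon\sigma,1-\varepsilon\sigma]$. The probability that some $V_i^*$ is less than $N^{-2}$ is at most $2/N$. Apply Lemma \ref{l5}(i) and (\ref{lam}) to the dyadic zones with levels in $[N^{-2}/2,\varepsilon\sigma]$. This gives
\begin{equation}\label{empty}
\PP(\mathcal E^c)\le C\varepsilon^{1/2}+2/N .
\end{equation}

\emph{Step 2: the counts in cells.} Call $K_j$ \emph{admissible} if $H_k(K_j)\subset[\varepsilon\sigma/4,1-\varepsilon\sigma/4]$. Let $\Pi_N$ be the maximum of $T_j/\EE T_j$ over the admissible cells. We claim that
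\begin{equation}\label{pin}
\limsup_{N\to\infty}\PP(\Pi_N>z)\le\PP(\Pi\ge z),\qquad z>1 .
\end{equation}
By Lemma \ref{l1}(iv), for large $N$ each admissible cell lies in $\tilde J$ for a dyadic zone $J$ of level $s\ge\varepsilon\sigma/16$. Consider such a zone and a small $\eta>0$. Put $r=\lceil\eta m(s)^{1/2}\rceil$, and group the cells contained in $\tilde J$ into runs of $r$ to $2r-1$ consecutive cells. There are at most $C_w/\eta$ runs, and the image $I$ of a run under $H_k$ satisfies
\[
|I|\ge c_ws\max\{\eta,m(s)^{-1/2}\}.
\]
Indices in the same run differ by at most $2\eta m(s)^{1/2}$. The means $\EE T_j\asymp wNs\,m(s)^{-1/2}$ vary within a run by a factor at most $e^{C\eta}$. Compare each $T_j$ with the average count of its run. Lemma \ref{l5}(ii) gives
\begin{equation}\label{run}
\max_{K_j\subset\tilde J}\frac{T_j}{\EE T_j}\le e^{C\eta}\max_I\frac{T(I)}{N|I|}+\mathcal R_J,\qquad \mathcal R_J\ge0,\quad\EE \mathcal R_J\le C_w\eta^{1/4},
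\end{equation}
where $I$ ranges over the images of the runs.

Let $M$ be large. For $s\ge M\sigma$, take $\eta=\lambda(s)^{-1/4}$. In Lemma \ref{l3} we have
\[
\frac v{N|I|}=\frac1{N|I|}+\frac2{\lambda(s)}\le\frac{C_w}{\lambda(s)} .
\]
Part (iii) of that lemma gives $\EE\max_I|\Delta(I)|/(N|I|)\le C_w\lambda(s)^{-1/4}$. So the excess over $1$ of the left side of (\ref{run}) has a positive part with mean at most $C_w\lambda(s)^{-1/16}$. By (\ref{lam}), these means sum over the dyadic zones with $s\ge M\sigma$ to at most $C_wM^{-1/32}$.

The number of dyadic zones with $\varepsilon\sigma/16\le s<M\sigma$ is bounded in $N$. For them take $\eta$ fixed. The intervals $I$ then lie within $7M\sigma$ of $\{0,1\}$, and their lengths are at least a fixed multiple of $\sigma$. By (\ref{fel}), the supremum of $T(I)/(N|I|)$ over all intervals with these two properties converges in law to a variable which is at most $\Pi$. Letting $N\to\infty$, then $\eta\to0$, then $M\to\infty$ proves (\ref{pin}). In particular $\Pi_N=O_P(1)$.

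\emph{Step 3: from cells to arbitrary intervals.} Put $Y_i'=Y_i-E_{i+k}$ and
\[
\phi(y)=\sum_{i<N}e^{-(y-Y_i')}1\{Y_i'<y\},\qquad\mathcal A(K)=\int_K\phi(y)\,dy .
\]
For an interval $K$, $\mathcal A(K)$ is the sum of the probabilities $\PP(Y_i\in K\mid E_1,\dots,E_{i+k-1})$. So, if $\mathcal N(K)=\#\{i<N:Y_i\in K\}$, successive conditioning gives
\[
\EE\exp\{t\mathcal N(K)-(e^t-1)\mathcal A(K)\}\le1,\qquad t\in\mathbb R.
\]
With $t=\pm w$ we obtain, for $z>0$,
\begin{align}
\PP\big(\mathcal N(K)>(1+w)\mathcal A(K)+z\big)&\le e^{-wz},\label{up}\\
\PP\big(\mathcal N(K)<(1-w)\mathcal A(K)-z\big)&\le e^{-wz}.\label{down}
\end{align}
By (\ref{g0}) there are $O(k)$ admissible cells. Their mean counts satisfy
\[
\EE T_j\asymp w\lambda(s)m(s)^{1/2}\ge c_{w,\varepsilon}k^{1/4}.
\]
By (\ref{down}) with $z=k^{1/8}$, with probability tending to one all admissible cells satisfy
\[
\mathcal A(K_j)\le(1-w)^{-1}(\Pi_N+o(1))\,\EE T_j .
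\]
The function $e^y\phi(y)$ is non-decreasing, so $\phi(y)\le e^{2w}\mathcal A(K_{j+1})/w$ for $y\in K_j$. Suppose also that $H_k(y)$ lies in $I_0=[\varepsilon\sigma/2,1-\varepsilon\sigma/2]$. Then Lemma \ref{l1}(iv) shows that $K_{j+1}$ is admissible and that $\EE T_{j+1}\sim Nwh_k(y)$. Thus, uniformly on $\tilde I_0$,
\[
\phi\le(1+Cw)(\Pi_N+o_P(1))Nh_k .
\]
Cut $I_0$ into equal intervals of length between $wa/2$ and $wa$. Apply (\ref{up}) to their preimages under $H_k$, with $z=2L/w$, which is $o(Na)$ by (S2). The exceptional probabilities sum to $O(a)$. We conclude that on $\mathcal E$, uniformly over all intervals $I\subset[0,1]$,
\begin{equation}\label{all}
T(I)\le(1+Cw)(\Pi_N+o_P(1))\,N(|I|+2wa).
\end{equation}

\emph{Step 4: conclusion.} Apply Lemma \ref{l6} with $s=\varepsilon\sigma/4$. Here
\[
\gamma=O_P((k\ell(\sigma)/N)^{1/2})=O_P(\sigma^{1/2}\ell(\sigma))=o_P(1).
\]
Thus $\psi'=1+o_P(1)$ uniformly on $[\varepsilon\sigma/4,1-\varepsilon\sigma/4]$, and $\psi(t)-t=o_P(\sigma)$ when $t^*=O(\sigma)$. On $\mathcal E$, outside an event of probability $o(1)$, all the $V_i$ therefore lie in $\psi(I_0)$. We work on this event and recall that $a=o(\sigma)$.

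By (\ref{rep}), the increment of $N^{1/2}\alpha_N$ over $(0,a]$ equals $-Na$. No interval of length at most $a$ has a smaller increment. If $|I|\le a$ and $T(\psi(I))>0$, then $I$ meets $I_0$, so $|\psi(I)|=(1+o_P(1))|I|$. Writing $\Theta_N=\Lambda_N(a)/(N^{1/2}a)$, we deduce from (\ref{all}) that
\[
1\le\Theta_N\le\max\{1,\ (\Pi_N-1)^++Cw\Pi_N+o_P(1)\}.
\]
Use (\ref{empty}) and (\ref{pin}), and let $w,\varepsilon\to0$. We get $\PP(\Theta_N\ge1)\to1$ and
\[
\limsup_{N\to\infty}\PP(\Theta_N>z)\le\PP(\Pi-1\ge z),\qquad z>1 .
\]

For the reverse inequality, fix $0<u<u'$, and let $I'$ be $[\sigma u,\sigma u']$ or its mirror image. By Lemma \ref{l6}, $\psi^{-1}(I')$ is covered by $(1+o_P(1))|I'|/a$ intervals of length $a$. One of them carries at least the average count, so
\[
\Theta_N\ge(1+o_P(1))\frac{T(I')}{N|I'|}-1 .
\]
Apply this to finitely many pairs $(u,u')$ on both sides, and use (\ref{fel}). By continuity, $\Pi$ is the supremum of the averages of $Z_1^\pm(1/t)$ over intervals with positive rational endpoints. Hence $\liminf_N\PP(\Theta_N>z)\ge\PP(\Pi-1>z)$. Since $\Pi$ has no atoms, $\Theta_N\tod\max(1,\Pi-1)$.
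\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
The hypotheses are those of Proposition \ref{p1}, and $2N\sigma m(\sigma)=N\sigma k/\ell$. Apply Lemma \ref{l6} with $s=\sigma$. Since $\ell=o(k)$ and $k/N=O(\sigma\ell)$,
\[
\gamma=O_P((k\ell/N)^{1/2})=o_P(1),\qquad N\sigma\gamma=O_P(\sigma^{1/2}\ell)\,(N\sigma k/\ell)^{1/2}.
\]
So the last term of (\ref{rep}) is negligible, and $\psi$ changes the parameter $u$ by $o_P(1)$, uniformly on bounded intervals. The limit in Proposition \ref{p1} is continuous, and the result follows.
\end{proof}

\begin{proof}[Proof of the Corollary]
(I) Sufficiency is the case $\kappa=0$ of Theorem \ref{t1}. If $k/L^2\not\to0$, pass to a subsequence covered by Part I with $\kappa>0$, by Part II or by Part III. In the first case the limit exceeds $1$ with positive probability, because $\Xi_\infty\ge|G^+_\infty(1)|$ and $G^+_\infty(1)$ is normal with variance $2$. In the other two cases $\Lambda_N(a)/(2aL)^{1/2}\to\infty$ in probability. Indeed $\Xi_\lambda$ and $\Theta$ are positive, while $k/L^2\to\infty$ and $Na/L\to\infty$.

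(II) For non-overlapping spacings, (\ref{rep}) holds with $T$ built from the independent uniform variables $V_0,V_k,\dots,V_{(N-1)k}$, and with $n+1=Nk$. The law of $\Omega(a)$ is then that of the case $k=1$ above, so $\Omega(a)/B_1\to1$ in probability. Now $\delta-1=O_P((Nk)^{-1/2})$. Whatever $k$ is, Lemma \ref{l6} with $s=a$ therefore has $\gamma=O_P(LN^{-1/2})=o_P(1)$ and $Na\gamma=o_P(B_1)$. The last paragraph of the proof of Parts I and II of Theorem \ref{t1} applies with $B_2$ omitted.
\end{proof}

\end{document}
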